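\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\allowdisplaybreaks

\title{A Lower Bound on the Lipschitz Cost of Harmonic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast mixing in a non-convex set can be proved by reaching the set from a convex one with an incompressible flow. The resulting Lipschitz bound is exponential in the cost of the flow, which is the time integral of its largest velocity gradient. We show that obtaining the velocity from Laplace's equation can make this bound superpolynomial in the dimension, whatever boundary data are used. For all large $n$, we construct a smooth domain in $\Real^n$ that is the image of a ball under a nearly isometric incompressible flow of cost at most $2$, while every flow with harmonic velocity that carries a convex set exactly onto it has cost at least a constant times $n/\log n$. The domain has features at doubly exponentially small scales.
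\end{abstract}

\section{Introduction}

A Lipschitz measure-preserving image of a convex body inherits an isoperimetric inequality. \citet{ABGM} used such mappings to analyze \textsc{Hit-and-Run} in non-convex sets, and \citet{AY} used them to analyze \textsc{BallWalk}. Isoperimetry is also one of the two geometric hypotheses in the recent non-convex sampling theorem of \citet{VW}. To get a polynomial running time from a mapping, one needs a Lipschitz bound that is polynomial in the dimension $n$.

\citet{AY} proposed a general construction of the mapping. A convex set $\Omega$ is moved onto the target $\Omega'$ through sets $\Omega_t$ by the velocity $\nabla h_t$, where $h_t$ solves Laplace's equation in $\Omega_t$. Elliptic regularity bounds the second derivatives of $h_t$ by some $L$, and Gr\"onwall's inequality then gives the Lipschitz bound $e^L$. This is polynomial only if $L=O(\log n)$. The choice of $\Omega$, of the intermediate sets and of the boundary data is left open. We ask whether good choices and sharp elliptic estimates can give a polynomial bound whenever some incompressible flow does. We show that they cannot.

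By other measures, little is lost in passing to potential flows. They minimize kinetic energy for a given motion of the boundary, which is Kelvin's theorem, and they describe the geodesics between shapes of equal volume \citep{LPS}. \citet{GH} show that in three dimensions they approximate the action of a volume-preserving flow on a smooth sphere. On the negative side, harmonic extension of a given boundary velocity is known in practice to distort meshes \citep{CLLT}. The closest lower bound we know is that of \citet{FH}, on the number of maps of small distortion needed to factor the planar logarithmic spiral. It concerns a fixed map and unrestricted factors. We know of no earlier bound that separates harmonic flows from general incompressible flows, by an amount growing with the dimension, when only the target set is fixed.

To state the result, we define a \emph{flow} of an open set $\Omega\subset\Real^n$ to be a continuous map $\Phi:[0,1]\times\Omega\to\Real^n$ such that each $\Phi(t,\cdot)$ is injective and
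\[
\Phi(t,x)=x+\int_0^t v(t',\Phi(t',x))\,dt' \;.
\]
Here $\Omega_t=\Phi(t,\Omega)$, and the velocity $v$ is Borel and locally bounded on $\{(t,x):x\in\Omega_t\}$, and $C^1$ in $x$. The flow \emph{carries $\Omega$ onto} $\Omega_1$. Its cost is
\[
\cost(\Phi)=\int_0^1\sup_{x\in\Omega_t}\norm{\nabla v(t,x)}\,dt \;,
\]
where $\norm{\cdot}$ is the operator norm. For convex $\Omega$, the Gr\"onwall bound on the Lipschitz constant of $\Phi(1,\cdot)$ is $e^{\cost(\Phi)}$. We call the flow \emph{harmonic} if every component of $v(t,\cdot)$ is harmonic in $\Omega_t$ for every $t$. This covers $v=\nabla h_t$ with $h_t$ harmonic, under any boundary condition. It also covers componentwise harmonic extensions of boundary velocities, which need not be incompressible.

\begin{thm}
\label{thm:main}
There is an absolute constant $c>0$ such that, for every $0<\delta\le 1/4$ and every $n\ge n_0(\delta)$, some bounded open set $\Omega'\subset\Real^n$ with $C^\infty$ boundary has the following properties.
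\begin{enumerate}
\item[(i)] $\Omega'$ is the image of a unit ball under the time-one map $g$ of a smooth divergence-free field $v$ on $[0,1]\times\Real^n$ with $\int_0^1\sup_{\Real^n}\norm{\nabla v(t,\cdot)}\,dt\le 2$. Both $g$ and $g^{-1}$ are $(1+\delta)$-Lipschitz.
\item[(ii)] Every harmonic flow $\Phi$ that carries an open convex set onto $\Omega'$ satisfies
\[
\cost(\Phi)\ge \frac{c\,\delta^2 n}{\log n} \;.
\]
\end{enumerate}
\end{thm}

By (i), the hypotheses of the mixing theorem of \citet{AY} hold for $\Omega'$ with diameter $2$, Lipschitz constant $1+\delta$, and surface-to-volume ratio at most $(1+\delta)n$. These are almost the parameters of the ball. By (ii), the construction through Laplace's equation cannot give a Lipschitz bound below $\exp(c\delta^2n/\log n)$, even with exact knowledge of the second derivatives of $h_t$.

The theorem concerns the cost, and hence the Gr\"onwall bound. It does not say that the time-one map of a harmonic flow must itself have a large Lipschitz constant. It also requires the target to be reached exactly, as the construction of \citet{AY} does. Our domain has features of size $\exp(-e^{\Theta(\delta^2n)})$, and we make no claim about approximate targets or targets of polynomially bounded curvature. We do not know whether the factor $\log n$ can be removed.

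We now outline the proof. The set $\Omega'$ is a ball with a shallow conical dent, whose axis turns slowly through exponentially many directions as one approaches the tip. We run a harmonic flow backward from $\Omega'$ and show that the dent survives. In high dimension, a bounded harmonic function outside a cone that is not too flat is nearly constant, except in a thin layer along the cone. Applied to $\nabla v$, this says that the fluid around the dent moves by a single linear map, up to a small widening of the cone. We track the linear map exactly. After it is factored out, the widening in one unit of cost is described by a matrix of trace $O(1)$, whereas widening by a constant in all directions needs trace of order $n$.

A linear map can flatten the cone at some scales, and there the estimate fails. But one linear map can do this for only polynomially many of the axis directions. We discard those scales and keep the longest remaining interval of scales. Each unit of cost shortens the interval by a polynomial factor, so an exponentially long interval lasts for cost of order $n/\log n$.

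Section~\ref{sec:domain} constructs $\Omega'$ and proves (i). Section~\ref{sec:cone} proves the estimate for harmonic functions, and Section~\ref{sec:dents} proves (ii).

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $e_n$ for the last coordinate vector, $\Delta$ for the Laplacian, and $\preceq$ for the semidefinite order. The \emph{scale} of $x\ne0$ is $\log|x|$. We fix $\delta$ and put
\[
\kappa=\frac{\delta^2}{16}\,,\qquad m=\frac{\kappa n}{1600}\,,\qquad \eps=e^{-m/100}\,,\qquad \tau=\eps^3 \;.
\]
Thus $\eps$ is exponentially small in $n$, and $e^{-n}\le\eps^{100}$. Throughout, $n$ is large in terms of $\delta$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in everything except $\delta$.

We use the following standard facts about flows. By invariance of domain, $(t,x)\mapsto(t,\Phi(t,x))$ is a homeomorphism onto a relatively open subset of $[0,1]\times\Real^n$. In particular, a harmonic flow run backward is a harmonic flow of the same cost. If the cost incurred between two times is at most $\tau$, and $f$ is the flow map between them, then $f-\mathrm{id}$ is locally Lipschitz with constant $e^\tau-1\le2\tau$. This is Gr\"onwall's inequality in a tube around each trajectory.

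\section{A Ball with a Turning Dent}
\label{sec:domain}

We first choose the directions of the axis, by a standard net argument. Let $K=\lfloor1/\eps\rfloor$, and let $\mathcal N$ be the set of symmetric matrices $N$ with $0\preceq N\preceq I$ and $\tr N\le40m$.

\begin{lem}
\label{lem:directions}
There are unit vectors $p_0,\dots,p_K\perp e_n$, with $p_{i-1}^\top p_i\ge0$ for all $i$, such that for every $N\in\mathcal N$ fewer than $n^2$ indices satisfy $p_i^\top Np_i\ge\kappa/2$.
\end{lem}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}^{n-1}\times\{0\}$, and let $X$ be an independent standard Gaussian vector. For $N\in\mathcal N$,
\[
\mathbb E\,e^{\xi^\top N\xi/4}=\mathbb E\,e^{X^\top N^{1/2}\xi/\sqrt2}\le\mathbb E\,e^{X^\top NX/4}=\det(I-N/2)^{-1/2}\le e^{\tr N/2}\le e^{\kappa n/80} \;.
\]
Take the $p_i$ to be independent copies of $\xi/\sqrt{n-1}$. By Markov's inequality, $p_i^\top Np_i\ge\kappa/4$ has probability at most $e^{-\kappa n/25}$. The probability that it holds for $n^2$ indices is at most $((K+1)e^{-\kappa n/25})^{n^2}\le e^{-\kappa n^3/50}$. The set $\mathcal N$ contains a $\kappa/4$-net in operator norm of size at most $(1+8/\kappa)^{n^2}$, and a union bound over the net gives the claim about $\mathcal N$. Changing signs one at a time makes consecutive inner products nonnegative.
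\end{proof}

Let $\ell=\eps^{-4}$, $b_0=\log(\delta/8)$ and $a_0=b_0-K\ell$. Divide $[a_0,b_0]$ into $K$ intervals of length $\ell$, called \emph{blocks}. On the $i$th block, let $p(\sigma)$ be the unit vector in the direction of $(1-\lambda(\sigma))p_{i-1}+\lambda(\sigma)p_i$. Here $\lambda$ increases smoothly from $0$ to $1$, is constant near both ends, and has derivative at most $2/\ell$. Extend $p$ by constants to $\Real$. The vector being normalized has squared length at least $1/2$. Hence $|p'|\le\eps^3$, and Lemma~\ref{lem:directions} with the convexity of $x\mapsto x^\top Nx$ gives:
\begin{equation}
\label{eq:blocks}
\text{for each $N\in\mathcal N$, we have $p(\sigma)^\top Np(\sigma)<\kappa$ throughout all but at most $2n^2$ blocks.}
\end{equation}

Write $x=(x',x_n)$, let $r_0=e^{a_0}/8$, and define
\begin{align*}
v_1(x)&=\delta\,\psi(x')\,e_n\,, & \psi(x')&=\sqrt{|x'|^2+r_0^2}-r_0\,,\\
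v_2(x)&=\Lambda(\log|x|)\,x\,, & \Lambda(\sigma)&=\tfrac\pi2\big(p(\sigma)e_n^\top-e_np(\sigma)^\top\big) \;.
\end{align*}
Both fields are smooth, since $v_2$ is linear near the origin. Let $g_1,g_2$ be their time-one maps and let $g=g_2\circ g_1$. We define $\Omega'$ to be the image under $g$ of the open unit ball centered at $-e_n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
With $\hat x=x/|x|$, we have $\nabla v_1=\delta e_n(\nabla\psi)^\top$ and $\nabla v_2=\Lambda+\Lambda'\hat x\hat x^\top$. Both have trace zero, because $\nabla\psi\perp e_n$ and $\Lambda,\Lambda'$ are antisymmetric. Their norms are at most $\delta$ and $\frac\pi2(1+\eps^3)$, and these sum to less than $2$. Running $v_1$ and then $v_2$, with smooth nonnegative time weights of integral one, gives the required field. The symmetric parts of the two gradients have norms at most $\delta/2$ and $\pi\eps^3/2$. So $g$ changes distances by a factor of at most $\exp(\delta/2+\pi\eps^3/2)\le1+\delta$ in either direction.
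\end{proof}

The lower bound uses only the following two properties of $\Omega'$:
\begin{equation}
\label{eq:band}
0\notin\Omega'\,,\qquad \Omega'\supset\big\{x:\ a_0\le\log|x|\le b_0,\ \ |p(\log|x|)^\top x|\le\delta|x|/4\big\} \;.
\end{equation}
The first holds because $g(0)=0$. For the second, $g_2$ acts on the sphere of radius $e^\sigma$ by a rotation that takes $e_n$ to $p(\sigma)$. So it suffices to show that $g_1^{-1}(x)$ lies in the ball when $r=|x|\in[e^{a_0},\delta/8]$ and $|x_n|\le\delta r/4$. Such a point has $3r/4\le\psi(x')\le r$, so $d=\delta\psi(x')-x_n$ lies in $[\delta r/2,r]$. Therefore $|x'|^2+d^2\le2r^2<\delta r\le2d$, which says that $g_1^{-1}(x)=(x',-d)$ is in the ball.

\section{Harmonic Functions Outside a Quadratic Cone}
\label{sec:cone}

We need a description of cones that behaves well under linear maps. For a symmetric matrix $G$ and $x\ne0$, let
\[
s_G(x)=\max\{-\xi^\top G\xi:\ |\xi|=1,\ \xi\perp x\} \;.
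\]
This depends only on the line through $x$. We think of $\{s_G<0\}$ as a double cone and of $\{s_G\ge0\}$ as its exterior. For a unit vector $p$, for example,
\begin{equation}
\label{eq:round}
G=(1-\kappa)I-pp^\top\qquad\text{gives}\qquad s_G(x)=\kappa-(p^\top x)^2/|x|^2 \;.
\end{equation}

\begin{lem}
\label{lem:cones}
Let $G,H$ be symmetric and let $x,y\ne0$.
\begin{enumerate}
\item[(a)] $s_{G+sI}=s_G-s$ and $|s_G-s_H|\le\norm{G-H}$. If $G\preceq H$, then $s_H\le s_G$.
\item[(b)] If $A$ is invertible, then $s_{AGA^\top}(Ax)\ge0$ if and only if $s_G(x)\ge0$.
\item[(c)] $|s_G(x)-s_G(y)|\le4\norm G\,|x-y|/|x|$.
\item[(d)] Suppose $G$ has eigenvalues $\mu_1<0<\mu_2\le\dots\le\mu_n$, and let $w$ be an eigenvector for $\mu_1$. Then $s_G=|\mu_1|$ on $w^\perp\setminus\{0\}$. For $-\mu_2<s<|\mu_1|$, the number $s_G(x)-s$ has the same sign as $Q_s(x)=x^\top(G+sI)^{-1}x$.
\end{enumerate}
\end{lem}

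\begin{proof}
Parts (a), (b) and the first claim of (d) follow from the definition. For (c), take a rotation $O$ that sends $x/|x|$ to $y/|y|$ and satisfies $\norm{O-I}\le2|x-y|/|x|$. Then $s_G(y)=s_{O^\top GO}(x)$, and (a) applies.

For (d), the matrix $H=G+sI$ is invertible and has exactly one negative eigenvalue. If $Q_s(x)\ne0$, then $\Real^n$ is the $H$-orthogonal sum of $x^\perp$ and the line through $H^{-1}x$, and the form $H$ takes the value $Q_s(x)$ at $H^{-1}x$. By Sylvester's law of inertia, $H$ has a negative direction in $x^\perp$ if $Q_s(x)>0$, and is positive definite on $x^\perp$ if $Q_s(x)<0$. The case $Q_s(x)=0$ follows because $Q_s(x)$ is strictly decreasing in $s$.
\end{proof}

By (d), the level sets of $s_G$ are confocal cones. In the next definition, $\theta$ is the thickness of the boundary layer in the confocal parameter, and $3\zeta$ is the value beyond which the cone has negligible influence.

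\begin{defn}
Let $\eps\le\theta\le\zeta$. A symmetric matrix $G$ with eigenvalues $\mu_1\le\dots\le\mu_n$ is \emph{$(\theta,\zeta)$-admissible} if
\[
\norm G\le\frac1\eps\,,\qquad \mu_1\le-6\zeta\,,\qquad \mu_2\ge\eps\,,\qquad
\sum_{i\ge2}\frac{\theta}{\mu_i+\theta}\ge7\,,\qquad \sum_{i\ge2}\frac{\zeta}{\mu_i+\zeta}\ge m+1 \;.
\]
\end{defn}

Admissibility implies $\norm{G^{-1}}\le1/\eps$ and $6\zeta\le1/\eps$. The barrier in the next proof is a truncation of Lam\'e's classical harmonic function that is constant on confocal quadrics; see \citet{Kellogg} for the case of ellipsoids.

\begin{lem}
\label{lem:layer}
Let $G$ be $(\theta,\zeta)$-admissible. Let $u$ be a matrix-valued harmonic function with $\norm u\le1$ on $\{x:\ |\log|x||<n+1,\ s_G(x)>\theta\}$. Then there is a matrix $S$ with $\norm S\le1$ such that, whenever $|\log|x||\le1$ and $s=s_G(x)>\theta$,
\[
\norm{u(x)-S}\le 2(\theta/s)^2\,\mathbf 1\{s<3\zeta\}+\eps^9 \;.
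\]
\end{lem}

\begin{proof}
Where $0<s_G<|\mu_1|$, the function $s=s_G(x)$ is the smooth solution of $Q_s(x)=0$. Put $y=(G+sI)^{-1}x$, $\rho=y^\top(G+sI)^{-1}y$ and $T(s)=\tr(G+sI)^{-1}$. Implicit differentiation gives
\[
\nabla s=\frac{2y}{|y|^2}\,,\qquad \nabla\cdot y=T-\frac{2\rho}{|y|^2}\,,\qquad y\cdot\nabla|y|^2=-2\rho\,,
\qquad\text{and so}\qquad \Delta s=\frac{2T}{|y|^2}=\frac T2|\nabla s|^2 \;.
\]
Let $\omega(s)=|\det(G+sI)|^{-1/2}$, so that $\omega'=-T\omega/2$. For $0<s\le3\zeta$, the negative eigenvalue contributes at least $-1$ to $sT(s)$. Thus $sT(s)\ge6$ on $[\theta,3\zeta]$ and $sT(s)\ge m$ on $[\zeta,3\zeta]$. Equivalently,
\begin{equation}
\label{eq:omega}
s^3\omega(s)\text{ is nonincreasing on }[\theta,3\zeta]\,,\qquad s^{m/2}\omega(s)\text{ is nonincreasing on }[\zeta,3\zeta] \;.
\end{equation}

Choose a smooth nonincreasing $\chi$ with $\chi=1$ for $s\le2\zeta$, $\chi=0$ for $s\ge3\zeta$, and $|\chi'|\le2/\zeta$. Define
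\[
F(s)=\frac1Z\int_s^{3\zeta}\chi\omega\quad(\theta\le s\le3\zeta)\,,\qquad Z=\int_\theta^{3\zeta}\chi\omega\,,
\]
and $F(s)=0$ for $s\ge3\zeta$. Then $F(\theta)=1$. Rescaling the variable of integration by $s/\theta$ and using \eqref{eq:omega} gives $F(s)\le(\theta/s)^2$. By the formula for $\Delta s$,
\[
\Delta (F\circ s_G)=|\nabla s|^2\big(F''+TF'/2\big)=|\nabla s|^2\,|\chi'|\,\omega/Z \;.
\]
This vanishes unless $2\zeta\le s\le3\zeta$. In that range $|\nabla s|\le2\norm{G+sI}/|x|\le4/(\eps|x|)$. Also, \eqref{eq:omega} gives $\omega(s)\le(3/4)^{m/2}\omega(3\zeta/2)$ and $Z\ge\frac\zeta2\omega(3\zeta/2)$. Since $(3/4)^{m/2}\le e^{-m/7}$ and $\zeta\ge\eps$,
\[
\Delta (F\circ s_G)\le\frac{64\,\eps^{-4}e^{-m/7}}{|x|^2}\le\frac{\eps^{10}}{|x|^2} \;.
\]
As $\Delta\log|x|=(n-2)/|x|^2$, the function
\[
\Psi(x)=F(s_G(x))+\eps^{10}(n-\log|x|)+(e^n|x|)^{2-n}
\]
is nonnegative and superharmonic on the set $\{|\log|x||<n,\ s_G>\theta\}$.

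Let $\tilde u$ be the Poisson integral in $B(0,e^n)$ of the boundary values $u\,\mathbf 1\{s_G>\theta\}$. Then $\norm{\tilde u}\le1$, and $\norm{u-\tilde u}$ is subharmonic and at most $2$ on the same set. At boundary points of the set with $s_G=\theta$ or $|x|=e^{-n}$, we have $\Psi\ge1$. At its other boundary points, $u-\tilde u$ tends to zero. The maximum principle gives $\norm{u-\tilde u}\le2\Psi$.

Take $S=\tilde u(0)$. A harmonic function bounded by $1$ on a ball of radius $r$ has gradient at most $n/r$ at the center \citep[Chapter~2]{GT}. So $\norm{\tilde u(x)-S}\le2ne^{1-n}$ for $|x|\le e$. For $|\log|x||\le1$ we obtain
\[
\norm{u(x)-S}\le2F(s_G(x))+2(n+1)\eps^{10}+2e^{-(n-1)(n-2)}+2ne^{1-n}\le2F(s_G(x))+\eps^9 \;.\qedhere
\]
\end{proof}

\section{Dents under Harmonic Flows}
\label{sec:dents}

We now let the cone depend on the scale.

\begin{defn}
For a continuous family $G(\sigma)$, $\sigma\in[a,b]$, of symmetric matrices, let
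\[
R(G,[a,b])=\{x:\ a\le\log|x|\le b,\ \ s_{G(\log|x|)}(x)\ge0\} \;.
\]
An open set has a \emph{$(G,[a,b])$-dent} if some translate of it contains $R(G,[a,b])$ and does not contain $B(0,e^a)$. The dent is \emph{$(\theta,\zeta)$-admissible} if every $G(\sigma)$ is $(\theta,\zeta)$-admissible, the map $\sigma\mapsto G(\sigma)$ is $\eps^2$-Lipschitz, and $5n\le b-a\le\eps^{-5}$.
\end{defn}

A set with a $(G,[a,b])$-dent also has a $(G',[a',b'])$-dent whenever $[a',b']\subset[a,b]$ and $G'\succeq G$ pointwise. For a given admissible dent, we abbreviate
\[
R=R(G,[a,b])\,,\qquad s(x)=s_{G(\log|x|)}(x)\,,\qquad D=\{x:\ a+1<\log|x|<b-1,\ s(x)>\theta/2\}\,,
\]
and we let $w(\sigma)$ be an eigenvector for the negative eigenvalue of $G(\sigma)$. By Lemma~\ref{lem:cones}(a,c),
\begin{equation}
\label{eq:balls}
B(y,\eps^2|y|/20)\subset R\qquad\text{for all }y\in D\,,
\end{equation}
because on this ball $s$ differs from $s(y)$ by at most $\eps/5+\eps^4<\theta/2$.

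\begin{lem}
\label{lem:convex}
An open convex set has no admissible dent.
\end{lem}

\begin{proof}
Take $y\perp w(b-2)$ with $|y|=e^{b-2}$. Both $y$ and $-y$ lie in $D$. By \eqref{eq:balls}, a convex set that contains $R$ contains $B(0,\eps^2e^{b-2}/20)$, and this ball contains $B(0,e^a)$.
\end{proof}

\subsection{Flows of Small Cost}

The next lemma says that a harmonic flow of small cost acts on an admissible dent by a slight widening followed by a linear map. The linear map is the same at all scales.

\begin{lem}
\label{lem:step}
Suppose that a harmonic flow incurs cost at most $\tau$ during $[t_0,t_1]$, and that $\Omega_{t_0}$ has a $(\theta,\zeta)$-admissible $(G,[a,b])$-dent. Then there is a matrix $S$ with $\norm S\le\tau$ such that $\Omega_{t_1}$ has a $(G',[a+2n,b-2n])$-dent, where
\[
G'(\sigma)=(I+S)\big(G(\sigma)+15\tau\theta I\big)(I+S)^\top \;.
\]
\end{lem}

\begin{proof}
Translate so that $U=\Omega_{t_0}$ contains $R$ and does not contain $B(0,e^a)$. Fix $z\perp w(a)$ with $|z|=e^a$. Let $f_t$ be the flow map from time $t_0$ to time $t$, followed by the translation that returns the image of $z$ to $z$. These maps form a harmonic flow of the same cost, whose velocity we again call $v$. Write $f=f_{t_1}$, so that $f(U)$ is a translate of $\Omega_{t_1}$.

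\medskip\noindent\emph{Step 1: paths in $R$.}
We join each $x\in R$, of scale $\sigma$, to $z$ by a \emph{descending path}. First move to $w(\sigma)^\perp$ along a shortest great-circle arc. In an eigenbasis of $G(\sigma)$, this decreases $x_1^2$ and does not decrease the other $x_i^2$. By Lemma~\ref{lem:cones}(d), it does not decrease $s_{G(\sigma)}$.

Next let $\sigma'=\max(\sigma-1,a)$. Turn by at most a right angle inside $w(\sigma)^\perp$ to a point that is also orthogonal to $w(\sigma')$, and move radially to scale $\sigma'$. Repeat this until scale $a$ is reached, and finish with an arc in $w(a)^\perp$. After the first arc, each point is orthogonal to $w(\sigma'')$ for some $\sigma''$ within $1$ of its scale, so there $s\ge6\zeta-\eps^2$.

The path therefore lies in $R$. Its length is at most $(\frac\pi2+\frac\pi2\frac e{e-1}+1+\pi)|x|\le9|x|$. Since $f_t-\mathrm{id}$ is locally $2\tau$-Lipschitz and vanishes at $z$,
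\begin{equation}
\label{eq:crude}
|f_t(x)-x|\le18\tau|x|\qquad\text{for all }x\in R,\ t\in[t_0,t_1] \;.
\end{equation}

\medskip\noindent\emph{Step 2: integrating the velocity in time.}
Let $y\in D$ and $|y'-y|\le20\tau|y|$. By \eqref{eq:balls} and \eqref{eq:crude}, the map $x\mapsto y'+x-f_t(x)$ sends $B(y,40\tau|y|)\subset R$ into itself. Brouwer's theorem gives $y'\in f_t(U)$. Thus $B(y,20\tau|y|)\subset f_t(U)$ for all $t$. It follows that
\[
V(y)=\int_{t_0}^{t_1}v(t,y)\,dt
\]
is defined and harmonic on $D$, with $\norm{\nabla V}\le\tau$. Comparing $v(t,y)$ with $v(t,f_t(y))$ inside the ball $B(y,20\tau|y|)$ gives
\begin{equation}
\label{eq:euler}
|f(y)-y-V(y)|\le18\tau^2|y|\qquad\text{for all }y\in D \;.
\end{equation}

\medskip\noindent\emph{Step 3: the linear part.}
Let $\sigma\in[a+n+2,b-n-2]$. Since $(n+1)\eps^2\le\theta/2$, Lemma~\ref{lem:layer} applies to $G(\sigma)$ and $u(x)=\tau^{-1}(\nabla V)(e^\sigma x)$. Let $S_\sigma$ be $\tau$ times the matrix it provides. If $|\sigma-\sigma'|\le1$, we can evaluate both estimates at a point of scale $\sigma$ orthogonal to $w(\sigma)$ and $w(\sigma')$. This gives $\norm{S_\sigma-S_{\sigma'}}\le2\tau\eps^9$. Set $S=S_{a+n+2}$. As $b-a\le\eps^{-5}$, for every $\sigma$ in the above range we get
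\begin{equation}
\label{eq:gradient}
\norm{\nabla V(x)-S}\le2\tau(\theta/s)^2\,\mathbf 1\{s<3\zeta\}+3\tau\eps^4
\qquad\text{if }|\log|x|-\sigma|\le1,\ \ s=s_{G(\sigma)}(x)>\theta \;.
\end{equation}
Let $E(x)=f(x)-x-Sx$. It is locally $3\tau$-Lipschitz on $U$, and $|E(x)|\le19\tau|x|$ on $R$.

\medskip\noindent\emph{Step 4: the displacement on the cone.}
Let $x$ have scale $\sigma\in[a+2n-1,b-2n+1]$ and satisfy $s(x)=0$. Put $\nu=|G(\sigma)^{-1}x|$. We claim that
\begin{equation}
\label{eq:fine}
|E(x)|\le(5+o(1))\,\tau\theta\nu \;.
\end{equation}
In an eigenbasis of $G(\sigma)$, consider the curve with coordinates
\[
x_i(s)=x_i\sqrt{1+s/\mu_i}\,,\qquad 0\le s\le3\zeta \;.
\]
Since $\sum_ix_i^2/\mu_i=0$, we have $|x(s)|=|x|$ and $Q_s(x(s))=0$, so $s_{G(\sigma)}(x(s))=s$. Since $1+s/\mu_i\ge1/2$ for every $i$, the curve has speed at most $\nu$. In particular, $|E(x)-E(x(\theta))|\le3\tau\theta\nu$.

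From $x(\theta)$, follow the curve to $x(3\zeta)$. Then follow the descending path until it first reaches scale $\sigma-n+3\ge a+n+2$, at a point $x^*$. This route lies in $D$, and \eqref{eq:gradient} applies along it. On the descending part the indicator in \eqref{eq:gradient} vanishes. Integrating \eqref{eq:gradient}, and using \eqref{eq:euler} at both ends, we obtain
\[
|E(x(\theta))-E(x^*)|\le2\tau\nu\int_\theta^\infty(\theta/s)^2\,ds+3\tau\eps^4\big(3\zeta\nu+9|x|\big)+36\tau^2|x| \;.
\]
Finally, $|E(x^*)|\le19\tau e^{3-n}|x|$. The integral term equals $2\tau\theta\nu$. The other terms, and $|E(x^*)|$, are $o(\tau\theta\nu)$, because $|x|\le\nu/\eps\le\theta\nu/\eps^2$ and $\zeta\le\theta/\eps^2$. This proves \eqref{eq:fine}.

\medskip\noindent\emph{Step 5: the new exterior lies in $f(U)$.}
Let $\tilde f=(I+S)^{-1}f$, so that $\tilde f(x)-x=(I+S)^{-1}E(x)$. Take $y'\in R(G',[a+2n,b-2n])$, of scale $\sigma'$, and put $y=(I+S)^{-1}y'$. Lemma~\ref{lem:cones}(a,b) gives $s_{G(\sigma')}(y)\ge15\tau\theta$. Therefore
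\begin{equation}
\label{eq:outside}
s_{G(\sigma)}(y)\ge r:=14\tau\theta\qquad\text{whenever }|\sigma-\sigma'|\le25\tau \;.
\end{equation}
In particular, $y$ is an interior point of the compact set $R$. We show that the linear homotopy from the identity to $\tilde f$ never sends a point of $\partial R$ to $y$. Homotopy invariance of the degree then gives $y\in\tilde f(R)$, and so $y'\in f(U)$.

Suppose instead that $y=x+d$, where $x\in\partial R$ and $d=\lambda(\tilde f(x)-x)$ for some $\lambda\in[0,1]$. Since $|d|\le20\tau|x|$, the scale $\sigma$ of $x$ is within $25\tau$ of $\sigma'$. Thus $s(x)=0$, and \eqref{eq:fine} gives $|d|\le6\tau\theta\nu$. Write $G=G(\sigma)$. We have $x^\top G^{-1}x=0$ and $r\norm{G^{-1}}\le14\eps$. Hence
\begin{align*}
x^\top(G+rI)^{-1}x&=-r\,(G^{-1}x)^\top(I+rG^{-1})^{-1}G^{-1}x=-(14+o(1))\,\tau\theta\nu^2\,,\\
2d^\top(G+rI)^{-1}x&\le(12+o(1))\,\tau\theta\nu^2\,,\\
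d^\top(G+rI)^{-1}d&\le72\,\eps^{-1}\tau^2\theta^2\nu^2=o(\tau\theta\nu^2) \;.
\end{align*}
The left sides sum to $Q_r(y)$, which is therefore negative. By Lemma~\ref{lem:cones}(d), $s_G(y)<r$. This contradicts \eqref{eq:outside}.

\medskip\noindent\emph{Step 6: $f(U)$ misses a point near the origin.}
There is a segment $[z,z^*)\subset U$ of length at most $2e^a$ with $z^*\notin U$. Its image under $f$ has length at most $4e^a$, and so converges to a point $y^*\in B(0,5e^a)$. If $y^*$ were in $f(U)$, continuity of $f^{-1}$ would give $z^*\in U$. So $f(U)$ does not contain $B(0,e^{a+2n})$.
\end{proof}

\subsection{Proof of the Lower Bound}

It remains to iterate Lemma~\ref{lem:step}, discarding the scales at which admissibility might fail.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let
\[
J=\Big\lfloor\frac m{400\log n}\Big\rfloor\,,\qquad k_0=\Big\lfloor\frac1{30\tau}\Big\rfloor \;.
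\]
Then $4^J=\eps^{-o(1)}$ and $Kn^{-3J}\ge\frac12\eps^{-1/4}\ge n^4$. Suppose that a harmonic flow of cost at most $Jk_0\tau$ carries an open convex set $\Omega$ onto $\Omega'$. Run it backward. Divide time into $J$ \emph{rounds}, each made of $k_0$ intervals of cost at most $\tau$.

We show by induction that after $j\le J$ rounds the current set has a $(G,W)$-dent, where $W$ is a union of at least $Kn^{-3j}$ consecutive blocks and
\begin{equation}
\label{eq:state}
G(\sigma)=\Gamma-Ap(\sigma)p(\sigma)^\top A^\top\,,\qquad \norm A^2\le2^j\,,\qquad 2^{-j-1}I\preceq\Gamma\preceq4^jI \;.
\end{equation}
The matrices $A$ and $\Gamma$ do not depend on $\sigma$. To measure the accumulated widening, define
\[
N(s)=I-(1-\kappa)A^\top(\Gamma+sI)^{-1}A\qquad(s\ge0) \;.
\]
The induction hypothesis also includes
\begin{equation}
\label{eq:trace0}
N(0)\succeq0\,,\qquad \tr N(0)\le24j \;.
\end{equation}
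For $j=0$, take $A=I$, $\Gamma=(1-\kappa)I$ and $W=[a_0,b_0]$, and use \eqref{eq:band} and \eqref{eq:round}. Now assume the hypothesis for some $j\le J$.

\medskip\noindent\emph{Choice of scales.}
Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\Gamma$, and let $\varphi(s)=\sum_is/(\gamma_i+s)$. This function is concave and increases from $0$ to $n$. Define $\theta\le\zeta$ by
\[
\varphi(\theta)=24\,,\qquad\varphi(\zeta)=3m+4 \;.
\]
Then $\eps\le\gamma_1/n\le\theta\le\gamma_n$. The matrix $Y=\sqrt{1-\kappa}\,\Gamma^{-1/2}A$ satisfies $Y^\top Y=I-N(0)\preceq I$, and $N(s)-N(0)=Y^\top s(\Gamma+sI)^{-1}Y$. Consequently,
\begin{equation}
\label{eq:trace}
0\preceq N(s)\preceq I\,,\qquad\tr N(s)\le24j+\varphi(s) \;.
\end{equation}
In particular, $\tr N(13\zeta)\le24J+13(3m+4)\le40m$, so $N(13\zeta)\in\mathcal N$.

Let $W$ consist of $K'\ge n^4$ blocks. By \eqref{eq:blocks}, it contains an interval $W^*$ made of at least
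\[
\frac{K'-2n^2}{2n^2+1}\ge\frac{K'}{n^3}+2
\]
blocks, on which $p(\sigma)^\top N(13\zeta)p(\sigma)<\kappa$. This inequality is equivalent to $(Ap(\sigma))^\top(\Gamma+13\zeta I)^{-1}Ap(\sigma)>1$. It follows that
\begin{equation}
\label{eq:negative}
G(\sigma)+13\zeta I\ \text{ has a negative eigenvalue for every }\sigma\in W^* \;.
\end{equation}

\medskip\noindent\emph{Admissibility.}
Let $P$ be any matrix with $\frac12I\preceq PP^\top\preceq2I$, and let $0\le r\le\theta$. We claim that on $W^*$ the family
\[
H(\sigma)=P\big(G(\sigma)+rI\big)P^\top
\]
is $\eps^2$-Lipschitz and consists of $(\theta,\zeta)$-admissible matrices. Write $H=\tilde\Gamma-qq^\top$, where $\tilde\Gamma=P(\Gamma+rI)P^\top$ and $q=PAp(\sigma)$. By \eqref{eq:state}, we have $2^{-j-2}I\preceq\tilde\Gamma\preceq4^{j+1}I$ and $\norm{PA}^2\le2^{j+1}$. Thus $\norm H\le1/\eps$ and $\norm{dH/d\sigma}\le2^{j+2}\eps^3\le\eps^2$.

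Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H$. Interlacing gives $\mu_2\ge2^{-j-2}\ge\eps$. Since $H+6\zeta I\preceq P(G+13\zeta I)P^\top$, statement \eqref{eq:negative} gives $\mu_1<-6\zeta$. By the min-max principle, $\mu_i\le2(\gamma_i+\theta)$ for all $i$. So for $s\ge\theta$,
\[
\sum_{i\ge2}\frac s{\mu_i+s}\ge\frac13\sum_{i\ge2}\frac s{\gamma_i+s}\ge\frac{\varphi(s)-1}3 \;.
\]
The right side exceeds $7$ at $s=\theta$ and equals $m+1$ at $s=\zeta$. This proves the claim.

\medskip\noindent\emph{The next round.}
Suppose $j<J$. We apply Lemma~\ref{lem:step} to the $k_0$ intervals of the next round in turn, starting from the $(G,W^*)$-dent. Let $S_0,S_1,\dots$ be the matrices it produces, and put $P_0=I$ and $P_{k+1}=(I+S_k)P_k$. For $k\le k_0$ we have $\norm{P_k^{\pm1}}\le(1-\tau)^{-k_0}\le\sqrt2$. We check by induction on $k$ that after $k$ intervals the current set has a dent with matrices
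\[
H_k(\sigma)=P_k\big(G(\sigma)+30k\tau\theta I\big)P_k^\top\,,
\]
on the interval obtained from $W^*$ by removing length $2nk$ at each end. Since $2nk_0\le\ell$, this interval has length between $\ell$ and $\eps^{-5}$. Since $30k\tau\le1$, the dent is admissible by the claim. So for $k<k_0$ Lemma~\ref{lem:step} applies, and
\[
(I+S_k)(H_k+15\tau\theta I)(I+S_k)^\top\preceq H_{k+1}
\]
because $I\preceq2P_kP_k^\top$. This gives the statement for $k+1$.

At the end of the round, replace $A$ by $P_{k_0}A$ and $\Gamma$ by $P_{k_0}(\Gamma+\theta I)P_{k_0}^\top$. Replace $W$ by $W^*$ without its two end blocks. The new $G$ satisfies $G\succeq H_{k_0}$, so the current set has a $(G,W)$-dent. The new $W$ has at least $Kn^{-3(j+1)}$ blocks, and \eqref{eq:state} holds for $j+1$. The new $N(0)$ equals the old $N(\theta)$, so \eqref{eq:trace} gives \eqref{eq:trace0} for $j+1$. This completes the induction on $j$.

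\medskip\noindent\emph{The contradiction.}
For $j=J$ the current set is the convex set $\Omega$. By the claim with $P=I$ and $r=0$, its $(G,W^*)$-dent is admissible. This contradicts Lemma~\ref{lem:convex}. Hence every harmonic flow from an open convex set onto $\Omega'$ has cost greater than
\[
Jk_0\tau\ge\frac J{31}\ge10^{-9}\,\frac{\delta^2n}{\log n} \;.\qedhere
\]
\end{proof}

\end{document}
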